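# A critical batch size for stochastic gradient flow without drift correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic gradient flow adds a diffusion term to gradient flow and leaves the drift unchanged. It is regarded as a first-order weak approximation of stochastic gradient descent (SGD). We study how far the choice of the diffusion coefficient alone can improve this order, for smooth objectives, a constant learning rate $h$, a fixed non-stationary initial value and a fixed time horizon. The answer depends on a critical batch size $B_*$, the value of a finite-dimensional convex program. Above $B_*$, no coefficient beats order one, and we compute the best constant. Below $B_*$, a single smooth coefficient, independent of time and of $h$, has weak error $\mathcal O(h^k)$ for every $k$. This requires dimension at least two, non-degenerate gradient noise and a nonlinearity condition on the flow. The coefficient depends on the initial value and the horizon, and for strongly convex objectives the dependence on the horizon is unavoidable. For linear regression, with the population risk as the only test function, we prove a similar alternative on whole time intervals and relate it to the kurtosis of the features.

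**Keywords:** Stochastic gradient descent, stochastic gradient flow, weak approximation, lower bound, batch size, kurtosis

## 1 Introduction

Let $\mathcal R:\mathbb R^d\to\mathbb R$ be a risk function and let $H$ be a random vector field with $\mathbb EH=-\nabla\mathcal R$. SGD with learning rate $h$ and batch size $B$ is the recursion

$$\chi^h_{n+1}=\chi^h_n+\frac hB\sum_{i=1}^BH_{n,i}(\chi^h_n),\qquad\chi^h_0=y_0,\tag{1}$$

where the $H_{n,i}$ are independent copies of $H$. It is commonly modelled by a *stochastic gradient flow* (SGF)

$$dX^h_t=-\nabla\mathcal R(X^h_t)\,dt+\sqrt h\,\sigma(X^h_t)\,dW_t,\qquad X_0^h=y_0.\tag{2}$$

With $\Sigma=\operatorname{Cov}H$, the usual choices are $\sigma=0$ (gradient flow), a constant $\sigma$ (CC-SGF) and $\sigma^2=\Sigma/B$ (NCC-SGF). All three have weak error $\mathcal O(h)$.

Ankirchner and Perko (2024) rank these models by their linear error terms at a given initial value and horizon. They find that the true covariance need not win, because an error in the diffusion term can offset the error in the drift. In one-dimensional linear regression with $B=1$ and features of kurtosis 2 the cancellation is complete, and CC-SGF has order 2 for the test function $\mathcal R$.

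How far can such cancellations go? The linear error term consists of an error in the mean and an error in the covariance. If the flow is nonlinear, moving noise from one time to another can shift the terminal mean while the terminal covariance stays fixed. This removes both errors if there is enough noise to move, that is, if the batch is small enough. We show that the derivatives of $\sigma$ transversal to the trajectory can then remove all higher error terms as well.

**Summary of contributions**

Throughout, the objective is smooth and $y_0$ is a fixed non-stationary point.

- We compute the infimum of the linear error term over all SGFs at a fixed horizon. It is positive exactly when $B>B_*$. In that case even path-dependent and $h$-dependent coefficients with bounded moments cannot beat order 1 (Theorem 1).
- If $B<B_*$, $d\ge2$, $\Sigma$ is positive definite along the trajectory and the flow is nonlinear in the sense of (A3), then one equation of the form (2) has infinite weak order at that horizon (Theorem 2). This covers every fixed batch size near a stationary point at which $\Sigma$ and $\nabla^3\mathcal R$ are non-degenerate.
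- Under the same conditions on each subinterval, one coefficient can serve finitely many horizons. For strongly convex objectives it cannot serve infinitely many in $[0,T]$ (Theorem 5).
- In linear regression, a sign condition decides, up to a borderline case, whether the risk curve on $[\delta,T]$ can be matched only to order 1 or, for $d\ge2$, to every order. The kurtosis 2 example lies on the boundary of a whole region of higher-order approximations (Section 3).

**Related Work** CC-SGF goes back to Mandt et al. (2015). Li et al. (2017, 2019) introduce NCC-SGF and obtain order 2 by correcting the drift. The works closest to this one are Ankirchner and Perko (2024) and Perko (2025). The latter computes the linear error term for an arbitrary coefficient, which is formula (5) below, and notes that models with unmodified drift are generally not of higher order. We optimize over the coefficient. Li et al. (2024) modify both drift and diffusion by power series in $h$ and obtain order 2 in general, with exactness for certain quadratic problems. For the Euler scheme, Shardlow (2006) explains why matching one-step expansions stops at order 2. These second-order results hold for all initial values and times at once. Our infinite-order results do not, so there is no conflict.

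Several tools are borrowed. Expansions of the weak error are due to Talay and Tubaro (1990). Lemma 10 follows the method of Debussche and Faou (2012), see Feng et al. (2019) for SGD. Equations (3) are a noiseless version of the adjoint equations of Peng (1990). Comparing diffusion coefficients through convexity of a value function is classical (El Karoui et al., 1998), and the drift that noise induces through $\nabla^3\mathcal R$ is known from work on implicit regularization (Blanc et al., 2020). Our corrections are summed as in Borel's lemma.

## 2 General results on the attainable order

Fix $T>0$, $B\in\mathbb N$ and $y_0\in\mathbb R^d$ with $\nabla\mathcal R(y_0)\neq0$. Let $G^\infty$ be the class of smooth functions whose derivatives of all orders, including order zero, grow at most polynomially. We write $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius inner products and $\dagger$ for transposition. In a statement about a horizon $s$, the limit $h\downarrow0$ is taken along $s/h\in\mathbb N$.

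**Assumption (A1)** *The function $\mathcal R$ is smooth and its derivatives of order at least two are bounded. For every $k\in\mathbb N$ we have $\mathbb EH^{\otimes k}\in G^\infty$ and $\mathbb E|H(y)|^k\le C_k(1+|y|^k)$.*

A *coefficient* is a smooth map $\sigma$ from $\mathbb R^d$ to the positive semi-definite symmetric matrices whose derivatives of order at least one are bounded. It does not depend on $h$. We call it *elliptic* if it is also bounded and uniformly positive definite.

Let $\Phi$ be the flow of $-\nabla\mathcal R$, so that $X^0_t=\Phi_t(y_0)$. Let $\mathcal Z$ be the space of solutions $z=(p_t,Q_t)_{t\in[0,T]}$, with $Q_t$ symmetric, of the linear system

$$\dot p=\nabla^2\mathcal R\,p,\qquad\dot Q=\nabla^2\mathcal R\,Q+Q\,\nabla^2\mathcal R+\nabla^3\mathcal R[p],\tag{3}$$

where the derivatives of $\mathcal R$ are evaluated at $X^0_t$. We set $|z|^2=|p_T|^2+|Q_T|^2$.

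For $g\in G^\infty$ the function $v_t=g\circ\Phi_{T-t}$ satisfies $\partial_tv=\langle\nabla\mathcal R,\nabla v\rangle$. Differentiating this identity in space shows that

$$z^g:=(\nabla v_t(X_t^0),\nabla^2v_t(X^0_t))_{t\in[0,T]}\in\mathcal Z.$$

Every element of $\mathcal Z$ arises in this way from a quadratic polynomial $g$. For a continuous path $a$ of symmetric matrices, define linear functionals on $\mathcal Z$ by

$$I_a(z)=\int_0^T\langle Q_t,a_t\rangle\,dt,\quad N=I_{\Sigma(X^0)},\quad D(z)=\int_0^T\langle p_t,(\nabla^2\mathcal R\nabla\mathcal R)(X^0_t)\rangle\,dt.\tag{4}$$

Put $\Lambda=N/B-D$. As we recall in Section 4.1,

$$\mathbb Eg(\chi^h_{T/h})-\mathbb Eg(X^h_T)=h\operatorname{LE}_\sigma(z^g)+\mathcal O(h^2),\qquad\operatorname{LE}_\sigma=\tfrac12\big(\Lambda-I_{\sigma^2(X^0)}\big).\tag{5}$$

The convex cone

$$\mathcal C=\{z\in\mathcal Z:Q_t\succeq0\text{ for all }t\in[0,T]\}$$

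describes the test functions whose expectation no noise can lower, to first order. The *critical batch size* is

$$B_*=\inf\{N(z):z\in\mathcal C,\ D(z)=1\}\in[0,\infty],\qquad\inf\varnothing=\infty.$$

### Large batches

**Theorem 1** *Assume (A1).*

*(i) With the infimum taken over all coefficients,*

$$\inf_\sigma\max_{|z|\le1}|\operatorname{LE}_\sigma(z)|=\frac12\max_{z\in\mathcal C,\,|z|\le1}\Big(D(z)-\frac{N(z)}B\Big).$$

*This number is positive if and only if $B>B_*$.*

*(ii) Let $B>B_*$. There are a quadratic polynomial $g$ and $c>0$ with the following property. If $\sigma(X^h_t)$ in (2) is replaced by any progressively measurable matrix processes $\sigma^h_t$ with $\sup_{h,t}\mathbb E|\sigma_t^h|^k<\infty$ for all $k$, then*

$$\liminf_{h\downarrow0}\frac{\mathbb Eg(X^h_T)-\mathbb Eg(\chi^h_{T/h})}h\ge c.$$

### Small batches

**Assumption (A2)** *The matrix $\Sigma(X_t^0)$ is positive definite for all $t\in[0,T]$.*

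**Assumption (A3)** *The only $z\in\mathcal Z$ with $Q\equiv0$ is $z=0$.*

By (3), Assumption (A3) holds as soon as the linear map $p\mapsto\nabla^3\mathcal R(X^0_t)[p]$, from vectors to symmetric matrices, is injective for one $t\in[0,T]$. It fails for quadratic risks.

**Theorem 2** *Assume (A1), (A2), (A3) and $B<B_*$. Then $\operatorname{LE}_\sigma=0$ for some elliptic coefficient $\sigma$. If $d\ge2$, this coefficient can be chosen such that*

$$\mathbb Eg(\chi^h_{T/h})-\mathbb Eg(X^h_T)=\mathcal O(h^k)\qquad\text{for all }k\in\mathbb N,\ g\in G^\infty.\tag{6}$$

No condition is placed on the skewness or the higher cumulants of the gradient noise. The coefficient depends on $y_0$, $T$, $B$ and the law of $H$, and the proof does not give it in closed form. We do not decide the order at $B=B_*$, nor whether (6) can be achieved for $d=1$.

**Corollary 3** *Assume (A1). Let $y_*$ be a stationary point such that $\Sigma(y_*)$ is positive definite and $p\mapsto\nabla^3\mathcal R(y_*)[p]$ is injective. For each $T$ there is a $c>0$ such that (A2), (A3) and $B_*\ge c/|y_0-y_*|$ hold for all non-stationary $y_0$ near $y_*$.*

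**Proof** Assumptions (A2) and (A3) hold by continuity. We claim that $N(z)\ge c'|z|$ on $\mathcal C$ for some $c'>0$, uniformly for $y_0$ near $y_*$. Otherwise compactness yields a solution of (3) along the constant trajectory $y_*$ with $|z|=1$, $Q\succeq0$ and $N(z)=0$. Then $Q\equiv0$, so $\nabla^3\mathcal R(y_*)[p_t]=0$ and $z=0$, a contradiction. Finally, $|D(z)|\le C|y_0-y_*||z|$. ∎

**Example 4** Let $d=2$ and $\mathcal R(y)=f(y_1)+f(y_2)$ with $f(r)=(r^2+r-\sin r)/2$. Let $H=-\nabla\mathcal R+U$ with $U$ uniform on $\{-1,1\}^2$. This is SGD for four strongly convex losses, and $\Sigma$ is the identity. Start at $(r,r)$ with $r\neq0$. Then (A1) to (A3) hold.

Write $X_t^0=(r_t,r_t)$ and $q_t=f''(r_t)$. The solutions of (3) satisfy

$$(p_t)_i=\frac{c_i}{f'(r_t)},\qquad(Q_t)_{ii}=\frac{c_i'-c_iq_t}{f'(r_t)^2}$$

with arbitrary constants $c_i,c_i'$. The off-diagonal entry enters neither $N$ nor $D$ and may be taken to be zero. Since $D=(c_1+c_2)\int_0^Tq_t\,dt$, minimizing $N$ gives

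$$B_*=\frac{\int_0^T(\max_{s\le T}q_s-q_t)\,f'(r_t)^{-2}\,dt}{\int_0^Tq_t\,dt}.$$

This tends to $\infty$ as $r\to0$ and to $0$ as $|r|\to\infty$. Thus, for any $B$ and $T$, the best order of (2) is infinite for small $|r|$ and is 1 for large $|r|$.

### Several horizons

**Theorem 5** *Assume (A1).*

*(i) Suppose $\nabla^2\mathcal R\nabla\mathcal R$ does not vanish on $X^0([0,T])$, as is the case for strongly convex $\mathcal R$. For any coefficient, there are only finitely many horizons $s\in(0,T]$ at which the weak error is $o(h)$ for all $g\in G^\infty$.*

*(ii) Let $d\ge2$ and $0=T_0<\dots<T_m=T$. Suppose that (A2), (A3) and $B<B_*$ hold for each initial value $X^0_{T_{i-1}}$ with horizon $T_i-T_{i-1}$. Then one elliptic coefficient satisfies (6) at all of the horizons $T_1,\dots,T_m$.*

The obstruction in (i) does not apply to a single test function. For $0<\delta<T$ put

$$\mathcal E_\delta^g(h)=\max_{\delta\le nh\le T}|\mathbb Eg(\chi^h_n)-\mathbb Eg(X^h_{nh})|.$$

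**Theorem 6** *Assume (A1) and $d\ge2$. Let $g\in G^\infty$ satisfy $\nabla^2g(X_t^0)\ne0$ for all $t\in[0,T]$. If some elliptic coefficient has $\mathcal E^g_\delta(h)=\mathcal O(h^2)$, then some elliptic coefficient has $\mathcal E^g_\delta(h)=\mathcal O(h^k)$ for all $k$.*

## 3 The attainable order for linear regression

Quadratic risks violate (A3). Following Ankirchner and Perko (2024), we now use the population risk as the only test function.

### 3.1 The statistical learning setting

Let the features $\boldsymbol x\in\mathbb R^d$ and the residual $\boldsymbol\varepsilon\in\mathbb R$ be independent, with all moments finite. Suppose that $\mathbb E\boldsymbol\varepsilon=0$, that $\sigma_\varepsilon^2=\mathbb E\boldsymbol\varepsilon^2>0$ and that $\kappa=\mathbb E\boldsymbol x\boldsymbol x^\dagger$ is positive definite. Choose orthonormal coordinates in which $\kappa$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_d$. With $y_*$ the true parameter and $e=y-y_*$, the square loss gives

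$$H(y)=-(\langle e,\boldsymbol x\rangle-\boldsymbol\varepsilon)\boldsymbol x,\qquad\mathcal R(y)=\tfrac12\langle e,\kappa e\rangle+\tfrac12\sigma^2_\varepsilon.$$

Assumption (A1) holds. Define

$$\alpha_i(y)=\frac{\Sigma_{ii}(y)}B-\lambda_i^2e_i^2=\frac1B\Big(\mathbb E[\boldsymbol x_i^2\langle\boldsymbol x,e\rangle^2]-(B+1)\lambda_i^2e_i^2+\sigma_\varepsilon^2\lambda_i\Big).\tag{7}$$

For $g=\mathcal R$ and horizon $s$ we have $Q_t=\kappa\exp(-2(s-t)\kappa)$ and $p_t=Q_t(X^0_t-y_*)$. By (5), the linear error term is

$$\frac12\sum_{i}\lambda_i\int_0^se^{-2\lambda_i(s-t)}\big(\alpha_i-(\sigma^2)_{ii}\big)(X^0_t)\,dt.\tag{8}$$

Let $F(s)$ be its value for $\sigma=0$, and set

$$\Psi(s)=F'(s)+2\lambda_1F(s)=\sum_i\lambda_i\Big(\frac{\alpha_i(X_s^0)}2+(\lambda_1-\lambda_i)\int_0^se^{-2\lambda_i(s-t)}\alpha_i(X^0_t)\,dt\Big).\tag{9}$$

### 3.2 Matching the risk curve

**Proposition 7** *Let $0<\delta<T$.*

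*(i) Suppose $\Psi(s)<0$ for some $s\in[\delta,T]$. There is a $c>0$ such that $\mathcal E^{\mathcal R}_\delta(h)\ge ch$ for all small $h$ and all processes*

$$dX^h_t=-\nabla\mathcal R(X^h_t)\,dt+d\mathcal M^h_t,\qquad X^h_0=y_0,$$

*where $\mathcal M^h$ is any square-integrable martingale starting at zero, possibly with jumps.*

*(ii) Suppose $\Psi>0$ on $[0,T]$. Then some elliptic coefficient has $\mathcal E^{\mathcal R}_\delta(h)=\mathcal O(h^2)$. If $d\ge2$, some elliptic coefficient has $\mathcal E^{\mathcal R}_\delta(h)=\mathcal O(h^k)$ for all $k$.*

**Proof** (i) The difference $X^h_s-X^0_s=\int_0^s\exp(-(s-t)\kappa)\,d\mathcal M^h_t$ is centered. By the Itô isometry,

$$f_h(s):=\mathbb E\mathcal R(X^h_s)-\mathcal R(X^0_s)=\frac12\sum_i\lambda_i\int_{(0,s]}e^{-2\lambda_i(s-t)}\,d\,\mathbb E[(\mathcal M^h_t)_i^2].$$

Hence $e^{2\lambda_1s}f_h(s)$ is non-decreasing. On the other hand, the derivative of $e^{2\lambda_1s}F(s)$ is $e^{2\lambda_1s}\Psi(s)$. So there are $s_1<s_2$ in $[\delta,T]$ with

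$$c':=e^{2\lambda_1s_1}F(s_1)-e^{2\lambda_1s_2}F(s_2)>0.$$

By Lemma 10 below, $|f_h-hF|\le\mathcal E^{\mathcal R}_\delta(h)+\mathcal O(h^2)$ at all grid points in $[\delta,T]$. Using the grid points in this interval nearest to $s_1$ and $s_2$, we obtain $c'h\le2e^{2\lambda_1T}\mathcal E^{\mathcal R}_\delta(h)+\mathcal O(h^2)$.

(ii) We look for $\sigma^2(X^0_t)=\operatorname{diag}(\rho_t,\eta,\dots,\eta)$. Applying $\partial_s+2\lambda_1$ shows that (8) vanishes for all $s$ if and only if $\lambda_1\rho_s/2=\Psi(s)-\eta\Psi_0(s)$, where $\Psi_0$ is a smooth function depending only on $\kappa$. For small $\eta>0$ this defines a positive smooth $\rho$. Lemma 12(i) provides an elliptic coefficient with these values, and Lemma 10 gives the error $\mathcal O(h^2)$. For $d\ge2$, apply Theorem 6. ∎

### 3.3 The role of kurtosis

Define

$$K=\inf\frac{\mathbb E[U^2V^2]}{(\mathbb E[UV])^2},$$

where $U,V$ range over the linear forms in $\boldsymbol x$ with $\mathbb E[UV]\ne0$. This number is invariant under invertible linear transformations of the features. For $d=1$ it is the kurtosis $\mathbb E\boldsymbol x^4/\kappa^2$. For centered Gaussian features it equals 3 in every dimension, since then $\mathbb E[U^2V^2]=\mathbb EU^2\,\mathbb EV^2+2(\mathbb E[UV])^2$.

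**Corollary 8** *(i) If $K\ge B+1$, then Proposition 7(ii) applies for all $y_0\ne y_*$ and all $T$. Moreover, the single coefficient $\sigma=\operatorname{diag}(\sqrt{\alpha_1},\dots,\sqrt{\alpha_d})$ has error $\mathcal O(h^2)$ for $\mathcal R$ at all initial values and horizons.*

*(ii) If $K<B+1$, then after an invertible linear transformation of the features, Proposition 7(i) applies for some $y_0$ and all small $\delta$.*

**Proof** (i) Since $\mathbb E[\boldsymbol x_i\langle\boldsymbol x,e\rangle]=\lambda_ie_i$, formula (7) shows that $\alpha_i$ is a non-negative quadratic form in $e$ plus a positive constant. Thus $\Psi>0$, the stated $\sigma$ is a coefficient, and (8) vanishes for it.

(ii) Choose $U,V$ with $\mathbb EU^2=1$ and $c:=(B+1)(\mathbb E[UV])^2-\mathbb E[U^2V^2]>0$. Complete $U$ to an $L^2$-orthonormal basis $U,U_2,\dots,U_d$ of the linear forms. Use the features $\tilde{\boldsymbol x}=(U,\eta U_2,\dots,\eta U_d)$, and choose $y_0$ with $\langle\tilde{\boldsymbol x},y_0-y_*\rangle=rV$. By (7) and (9),

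$$2B\Psi(0)=r^2(-c+\mathcal O(\eta^4))+\sigma^2_\varepsilon(1+\mathcal O(\eta^4)),$$

which is negative for small $\eta$ and large $r$. ∎

For $d=1$ and $K=B+1$, the coefficient in (i) is the constant $\sqrt{\Sigma(y_*)/B}$. Taking $B=1$ recovers the kurtosis 2 example. The next result shows that its order cannot be raised, and that Theorem 6 needs $d\ge2$.

**Proposition 9** *If $d=1$, then no coefficient has $\mathcal E^{\mathcal R}_\delta(h)=o(h^2)$.*

**Proof** Put $g(y)=(y-y_*)^2$, $k=1+(K-1)/B$ and $c=\kappa\sigma_\varepsilon^2/B$. Then $\alpha_1=\kappa^2(k-2)g+c$ and

$$\mathbb Eg(\chi^h_{n+1})=(1-2h\kappa+h^2\kappa^2k)\,\mathbb Eg(\chi^h_n)+h^2c.$$

Insert the expansion $\mathbb Eg(\chi^h_{s/h})\sim\sum_nh^nm_n(s)$ from Lemma 10, where $m_0(s)=g(X_s^0)$. Comparing powers of $h$ gives

$$m_1'+2\kappa m_1=\alpha_1(X^0),\qquad m_2'+2\kappa m_2=\kappa^2(k-2)m_1+\kappa^3(2k-\tfrac83)m_0+\kappa c.$$

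An SGF satisfies $(\partial_s+2\kappa)\mathbb Eg(X_s^h)=h\,\mathbb E\sigma^2(X^h_s)$. Suppose its expansion has the same $m_1$ and $m_2$ on $[\delta,T]$. The first equation forces $\sigma^2=\alpha_1$ on the interval $X^0([\delta,T])$. By (11) below, the test functions $\sigma^2$ and $\alpha_1$ then have the same expansion at each $s\in(\delta,T)$, so $m_2'+2\kappa m_2=\kappa^2(k-2)m_1$ there. Thus $\kappa^3(2k-\frac83)m_0+\kappa c=0$ on $(\delta,T)$. This is impossible because $c>0$ and $m_0$ is not constant. ∎

## 4 Proof of Theorems 1, 2, 5 and 6

### 4.1 Preliminaries

We attach differential operators $L_k$ to each process. For an SGF let

$$L_1=-\langle\nabla\mathcal R,\nabla\rangle,\qquad L_2=\tfrac12\langle\sigma^2,\nabla^2\rangle,\qquad L_k=0\quad(k\ge3).$$

For SGD let $H^B$ be the average of $B$ independent copies of $H$. Put $P_k=\frac1{k!}\langle\mathbb E(H^B)^{\otimes k},\nabla^k\rangle$ and define the $L_k$ by the formal identity

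$$\sum_{k\ge1}h^kL_k=\log\Big(1+\sum_{k\ge1}h^kP_k\Big).$$

This gives the same $L_1$, and

$$L_2=P_2-\tfrac12P_1^2=\tfrac1{2B}\langle\Sigma,\nabla^2\rangle-\tfrac12\langle\nabla^2\mathcal R\nabla\mathcal R,\nabla\rangle.$$

In both cases $L_k$ has order at most $k$, has coefficients in $G^\infty$ and annihilates constants. For smooth $g$ define $u_0^g(s,y)=g(\Phi_s(y))$ and

$$u^g_n(s,y)=\sum_{k=2}^{n+1}\int_0^s(L_ku^g_{n+1-k})(r,\Phi_{s-r}(y))\,dr,\qquad n\ge1.\tag{10}$$

Equivalently, the formal series $u=\sum_nh^nu^g_n$ solves $h\partial_su=\sum_kh^kL_ku$ with $u(0,\cdot)=g$. By induction,

$$u_n^g(s,y)=\sum_{|\beta|\le2n}\gamma_{n,\beta}(s,y)\,(\partial^\beta g)(\Phi_s(y)),\tag{11}$$

with functions $\gamma_{n,\beta}\in G^\infty([0,T]\times\mathbb R^d)$ that do not depend on $g$.

**Lemma 10** *Let $Y_s$ be $X^h_s$ or $\chi^h_{s/h}$, and let $g\in G^\infty$. For every $m$,*

$$\mathbb Eg(Y_s)=\sum_{n=0}^mh^nu_n^g(s,y_0)+\mathcal O(h^{m+1}),$$

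*uniformly in $s\in[0,T]$, where $s\in h\mathbb N_0$ in the case of SGD.*

**Proof** Put $U=\sum_{n\le m}h^nu_n^g$. For an SGF we have $(L_1+hL_2-\partial_s)U=h^{m+1}L_2u^g_m$. Itô's formula for $U(s-t,X^h_t)$ gives the claim.

For SGD, $\partial_s$ commutes with every $L_k$, so $e^{h\partial_s}u=(1+\sum_kh^kP_k)u$ as formal series. The operators on the two sides differ by terms of order $h$. Hence replacing $u$ by $U$ leaves a defect of order $h^{m+2}$. By Taylor's theorem and (A1), there are $C,q$ with

$$|U(s+h,y)-\mathbb EU(s,y+hH^B(y))|\le Ch^{m+2}(1+|y|^q),\qquad0\le s\le T-h.$$

Also $\mathbb E|y+hH^B(y)|^{2k}\le|y|^{2k}+C_kh(1+|y|^{2k})$, so every moment of $\chi_n^h$ is bounded uniformly for $nh\le T$. Now sum the $s/h$ increments of $n\mapsto\mathbb EU(s-nh,\chi^h_n)$. ∎

Since $u_1^g(T,y_0)=\int_0^TL_2v_t(X^0_t)\,dt$, the case $m=1$ proves (5).

We next sort the higher terms by cumulants. For $\theta\in\mathbb R^d$ let $g_\theta(y)=\exp\langle\theta,y-X^0_T\rangle$ and write, formally,

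$$\log\sum_nh^nu_n^{g_\theta}=\sum_nh^nS_n.$$

By (11), each $S_n(s,y)$ is a polynomial in $\theta$. It vanishes at $\theta=0$, and $S_0(s,y)=\langle\theta,\Phi_s(y)-X_T^0\rangle$.

**Lemma 11** *The degree of $S_n$ in $\theta$ is at most $n+1$.*

**Proof** The series $S=\sum_nh^nS_n$ satisfies

$$(\partial_s-L_1)S=\sum_{k\ge2}h^{k-1}e^{-S}L_ke^S.$$

Here $e^{-S}L_ke^S$ is a linear combination, with coefficients depending only on $y$, of products of $r\le k$ spatial derivatives of $S$. So $(\partial_s-L_1)S_n$ is a combination of products of derivatives of $S_{n_1},\dots,S_{n_r}$ with $n_1+\dots+n_r=n+1-k<n$. By induction, such a product has degree at most $n+1-k+r\le n+1$. For $n\ge1$ we have $S_n(0,\cdot)=0$, and integration along the flow preserves the bound. ∎

Let $S_{n,k}$ be the homogeneous part of degree $k$ of $S_n(T,y_0)$, for $n\ge1$ and $1\le k\le n+1$. We give it the *level* $2n-\max(k,2)$, and we let $\Gamma_j$ be the sum of all $S_{n,k}$ of level $j\ge0$. Then $\Gamma_j$ lies in the space $\mathcal V_j$ spanned by the homogeneous polynomials of the following degrees:

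$$3,5,\dots,j+2\quad(j\text{ odd}),\qquad\qquad1\text{ and }2,4,\dots,j+2\quad(j\text{ even}).$$

Each degree occurs at most once in each level, so the $\Gamma_j$ determine all $S_n(T,y_0)$. They therefore determine the polynomials $u_n^{g_\theta}(T,y_0)=\sum_\beta\gamma_{n,\beta}(T,y_0)\theta^\beta$. By (11) and Lemma 10,

$$\text{(6) holds if the SGF and SGD have the same }\Gamma_j\text{ for every }j\ge0.\tag{12}$$

Since $\Gamma_0=u_1^{g_\theta}(T,y_0)$, level 0 agrees when $\operatorname{LE}_\sigma=0$.

If $d\ge2$, fix $\ell\ne0$ orthogonal to $\nabla\mathcal R(X^0_T)$, and put

$$J_t=\nabla\Phi_{T-t}(X^0_t),\qquad\ell_t=J_t^\dagger\ell.$$

Then $\ell_t\neq0$ solves the first equation in (3). It follows that $\langle\ell_t,\nabla\mathcal R(X^0_t)\rangle$ is constant, hence zero.

Let $j\ge1$ and let $M$ be a smooth path of symmetric matrices on $[0,T]$. A *perturbation of order $j$ with profile $M$* is a smooth symmetric matrix field $\Delta$, bounded together with each of its derivatives, such that

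$$\Delta(X^0_t+w)=\langle\ell_t,w\rangle^jM_t+\mathcal O(|w|^{j+1}),\qquad\text{uniformly in }t\in[0,T].$$

**Lemma 12** *(i) Every smooth path $a$ of positive definite matrices on $[0,T]$ equals $\sigma^2(X^0)$ for some elliptic coefficient $\sigma$.*

*(ii) Let $d\ge2$. For all $j$ and $M$ there are perturbations of order $j$ with profile $M$ and arbitrarily small $C^{j-1}$-norm.*

**Proof** The function $r(t)=\mathcal R(X^0_t)$, $t\in\mathbb R$, has negative derivative. Hence $\tau=r^{-1}\circ\mathcal R$ is smooth near the trajectory, and $\tau(X^0_t)=t$. Extend $a$, $M$ and $\ell_t$ smoothly a little beyond $[0,T]$. Let $0\le\zeta\le1$ be a smooth cutoff that equals 1 near $X^0([0,T])$ and is supported in a sufficiently small neighborhood of this set. For (i), take $\sigma^2=\zeta a_\tau+(1-\zeta)1_{d\times d}$.

For (ii), put $\phi(y)=\langle\ell_{\tau(y)},y-X^0_{\tau(y)}\rangle$. Then $\phi(X^0_t)=0$ and

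$$\nabla\phi(X^0_t)=\ell_t+\langle\ell_t,\nabla\mathcal R(X_t^0)\rangle\nabla\tau(X^0_t)=\ell_t.$$

Let $\psi\in C_c^\infty(\mathbb R)$ equal 1 near 0. The field $\Delta=\zeta\,\phi^j\psi(\phi/\rho)M_\tau$ has the required expansion, and its $C^{j-1}$-norm is $\mathcal O(\rho)$ as $\rho\downarrow0$. ∎

### 4.2 Proof of the lower bounds

Let $\mathcal K$ be the convex cone of all functionals $I_a$ with $a$ smooth and positive definite. Testing with paths concentrated near one time and one direction shows that

$$z\in\mathcal C\iff I(z)\ge0\text{ for all }I\in\mathcal K.\tag{13}$$

**Proof of Theorem 1** (i) By Lemma 12(i), the set of functionals $I_{\sigma^2(X^0)}$ lies between $\mathcal K$ and its closure. The infimum is therefore $\frac12\operatorname{dist}(\Lambda,\overline{\mathcal K})$. By (13), the polar cone of $\overline{\mathcal K}$ is $-\mathcal C$. The distance to a closed convex cone is the norm of the projection onto its polar cone, so

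$$\operatorname{dist}(\Lambda,\overline{\mathcal K})=\max\{-\Lambda(z):z\in\mathcal C,\ |z|\le1\}.$$

Since $N\ge0$ on $\mathcal C$, this is positive exactly when some $z\in\mathcal C$ has $D(z)=1$ and $N(z)<B$.

(ii) Choose $g$ with $z^g\in\mathcal C$ and $c:=-\Lambda(z^g)/2>0$. Formula (5) with $\sigma=0$ gives

$$\mathbb Eg(\chi^h_{T/h})=g(X^0_T)-ch+\mathcal O(h^2).$$

By Itô's formula,

$$\mathbb Eg(X^h_T)-g(X_T^0)=\frac h2\int_0^T\mathbb E\langle\nabla^2v_t(X^h_t),\sigma^h_t(\sigma_t^h)^\dagger\rangle\,dt.$$

The Burkholder and Gronwall inequalities give $X^h_t-X^0_t=\mathcal O(\sqrt h)$ in every $L^q$, uniformly in $t$. Replacing $\nabla^2v_t(X_t^h)$ by $Q_t\succeq0$ thus changes the right-hand side by $\mathcal O(h^{3/2})$ and makes it non-negative. ∎

**Proof of Theorem 5(i)** At horizon $s$, the test functions produce all solutions of (3) on $[0,s]$. If the error at $s$ is $o(h)$ for every $g$, then (5) gives

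$$\int_0^s\big\langle Q_t,(\Sigma/B-\sigma^2)(X^0_t)\big\rangle-\big\langle p_t,(\nabla^2\mathcal R\nabla\mathcal R)(X^0_t)\big\rangle\,dt=0\qquad\text{for all }z\in\mathcal Z.$$

If such horizons accumulate at $s_0\in[0,T]$, the integrand vanishes at $s_0$ for all $z$. Taking $Q_{s_0}=0$ and $p_{s_0}$ arbitrary yields $(\nabla^2\mathcal R\nabla\mathcal R)(X^0_{s_0})=0$, a contradiction. ∎

### 4.3 Proof of the infinite-order approximations

We first show that a perturbation of order $j$ preserves the levels below $j$ and changes level $j$ linearly. Then we choose the values of $\sigma$ on the trajectory so that all of these linear maps are onto.

Let $d\ge2$. For a path $a$ of symmetric matrices put

$$\mu_t(a)=\int_0^tJ_ra_r\ell_r\,dr.$$

Let $(p^\theta,Q^\theta)\in\mathcal Z$ have terminal value $(\theta,0)$, so that $p_t^\theta=J_t^\dagger\theta$. Write $b_{j,i}=\binom j{2i}(2i-1)!!$, with $(-1)!!=1$. For $\mu\in\mathbb R^d$ and a symmetric matrix $M$, define $\Pi_j(t,\mu,M)\in\mathcal V_j$ by

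$$\Pi_j(t,\mu,M)(\theta)=\langle p^\theta_t,Mp_t^\theta\rangle\sum_{0\le2i\le j}b_{j,i}\langle\ell,\mu\rangle^i\langle\mu,\theta\rangle^{j-2i}+(j-1)!!\,\langle\ell,\mu\rangle^{j/2}\langle Q^\theta_t,M\rangle,$$

where the last term is omitted for odd $j$.

**Lemma 13** *Let $\sigma,\tilde\sigma$ be elliptic coefficients such that $\Delta=\tilde\sigma^2-\sigma^2$ is a perturbation of order $j$ with profile $M$. Mark the quantities belonging to $\tilde\sigma$ with a tilde, and let $\mu_t=\mu_t(\sigma^2(X^0))$.*

*(i) Let $g\in G^\infty$ and $s\in[0,T]$. The difference $(\tilde u^g_n-u^g_n)(s,y_0)$ vanishes if $2n-2<j$. If $2n-2=j$, it equals*

$$\frac{(j-1)!!}2\int_0^s\langle\ell,\mu_t\rangle^{j/2}\big\langle\nabla^2(g\circ\Phi_{s-t})(X^0_t),M_t\big\rangle\,dt.$$

*(ii) We have $\tilde\Gamma_i=\Gamma_i$ for $i<j$, and $\tilde\Gamma_j-\Gamma_j=\frac12\int_0^T\Pi_j(t,\mu_t,M_t)\,dt$.*

**Proof** Let $w(t,y)$ be the expectation of $g$ at time $s$ for the SGF with coefficient $\sigma$ started from $y$ at time $t$. Apply Itô's formula to $w(t,\tilde X^h_t)$, use the backward equation for $w$, and differentiate $w$ under the expectation (Section 5). This gives

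$$\mathbb Eg(\tilde X^h_s)-\mathbb Eg(X^h_s)=\frac h2\int_0^s\mathbb E\Big\langle\Delta(\tilde X^h_t),\,(Y')^\dagger\nabla^2g(Y)Y'+\sum_i\partial_ig(Y)Y_i''\Big\rangle\,dt.\tag{14}$$

Here $Y$ is the value at time $s$ of the $\sigma$-flow started from $\tilde X_t^h$ at time $t$, and $Y',Y''$ are its derivatives with respect to the starting point.

Let $\xi$ be the Gaussian process given by

$$d\xi_t=-\nabla^2\mathcal R(X^0_t)\xi_t\,dt+\sigma(X^0_t)\,dW_t,\qquad\xi_0=0.\tag{15}$$

Then $J_t\xi_t=\int_0^tJ_r\sigma(X^0_r)\,dW_r$. Hence $\langle\ell_t,\xi_t\rangle$ is centered with variance $\langle\ell,\mu_t\rangle$, and its covariance with $\xi_T$ is $\mu_t$. By Lemma 16, in every $L^q$ and uniformly in $t$,

$$h^{-j/2}\Delta(\tilde X_t^h)\to\langle\ell_t,\xi_t\rangle^jM_t,\qquad\frac{Y-X_s^0}{\sqrt h}\to\xi_s,\qquad(Y',Y'')\to(\nabla\Phi_{s-t},\nabla^2\Phi_{s-t})(X^0_t).$$

For fixed $g$, the right-hand side of (14) is therefore

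$$\frac{h^{1+j/2}}2\int_0^s\mathbb E[\langle\ell_t,\xi_t\rangle^j]\,\big\langle M_t,\nabla^2(g\circ\Phi_{s-t})(X^0_t)\big\rangle\,dt+o(h^{1+j/2}).$$

Comparison with Lemma 10 proves (i). The choice $g=\langle\theta,\cdot\rangle$ and $s=T$ gives the terms of degree one in (ii).

For the higher degrees put $Z=(X^h_T-X^0_T)/\sqrt h$. Apply (14) with $s=T$ to $g=f((\cdot-X^0_T)/\sqrt h)$, where $f$ is a polynomial. The term containing $Y''$ now carries an extra factor $\sqrt h$, so

$$\mathbb Ef(\tilde Z)-\mathbb Ef(Z)=\frac{h^{j/2}}2\int_0^T\mathbb E\big[\langle\ell_t,\xi_t\rangle^j\langle M_t,J_t^\dagger\nabla^2f(\xi_T)J_t\rangle\big]\,dt+o(h^{j/2}).$$

Moreover, $\mathbb Ef(Z)\to\mathbb Ef(\xi_T)$. Regard moment generating functions as formal power series in $\theta$. Each coefficient of the logarithm is a polynomial in finitely many moments. Thus, coefficient by coefficient,

$$\log\mathbb Ee^{\langle\theta,\tilde Z\rangle}-\log\mathbb Ee^{\langle\theta,Z\rangle}=\frac{h^{j/2}}2\int_0^T\langle p_t^\theta,M_tp_t^\theta\rangle\frac{\mathbb E[\langle\ell_t,\xi_t\rangle^je^{\langle\theta,\xi_T\rangle}]}{\mathbb Ee^{\langle\theta,\xi_T\rangle}}\,dt+o(h^{j/2}).$$

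The quotient is the $j$-th moment of the normal law with mean $\langle\mu_t,\theta\rangle$ and variance $\langle\ell,\mu_t\rangle$. This is the sum in the definition of $\Pi_j$.

By (11) and Lemma 10 applied to monomials, the part of degree $k$ of $\log\mathbb Ee^{\langle\theta,Z\rangle}$ has the asymptotic expansion $\sum_nh^{(2n-k)/2}S_{n,k}$. For $k\ge2$ the level of $S_{n,k}$ is $2n-k$. Comparing powers of $h$ proves the rest of (ii). ∎

**Lemma 14** *Assume (A3). For each $j\ge1$, the polynomials $\Pi_j(t,\mu,M)$ with $t\in(0,T)$, $\mu\in\mathbb R^d$ and $M$ symmetric span $\mathcal V_j$.*

**Proof** The span is closed, so it contains

$$\Pi_j(T,\mu,M)=\langle\theta,M\theta\rangle\sum_ib_{j,i}\langle\ell,\mu\rangle^i\langle\mu,\theta\rangle^{j-2i}.$$

The $i$-th summand is homogeneous of degree $j-i$ in $\mu$. Rescaling $\mu$ shows that each summand lies in the span. As $\mu$ ranges over the open set $\{\langle\ell,\mu\rangle\ne0\}$, the powers $\langle\mu,\theta\rangle^{j-2i}$ span the homogeneous polynomials of that degree. After multiplication by arbitrary quadratic forms we obtain all components of $\mathcal V_j$ of degree at least two.

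For even $j$, the span consequently also contains the linear forms $\theta\mapsto\langle Q_t^\theta,M\rangle$. By (A3) these have no common zero other than $\theta=0$, so they span all linear forms. ∎

Let $\mathcal A$ be the set of smooth positive definite paths $a$ on $[0,T]$ with $I_a=\Lambda$.

**Lemma 15** *Assume (A3) and $\mathcal A\ne\varnothing$. There is an $a\in\mathcal A$ such that, for every $j\ge1$, the map*

$$M\mapsto\int_0^T\Pi_j(t,\mu_t(a),M_t)\,dt,$$

*defined on smooth profiles with compact support in $(0,T)$, is onto $\mathcal V_j$.*

**Proof** The set $\mathcal A$ is open in a closed affine subspace of the Fréchet space of smooth paths, so it is a Baire space. Let $\mathcal A_j$ consist of those $a\in\mathcal A$ for which the polynomials $\Pi_j(t,\mu_t(a),M)$, with $t\in(0,T)$ and $M$ symmetric, span $\mathcal V_j$. For such $a$ the map is onto, because a functional that annihilates its range annihilates all of these polynomials. Each $\mathcal A_j$ is open. By Baire's theorem it suffices to show that it is dense.

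By Lemma 14 there is a basis $\Pi_j(t_i,\nu_i,M_i)$, $i=1,\dots,m$, of $\mathcal V_j$. By continuity we may take the $t_i\in(0,T)$ to be distinct. We claim that

$$e\mapsto(\mu_{t_1}(e),\dots,\mu_{t_m}(e))$$

maps the space of smooth symmetric paths $e$ with $I_e=0$ onto $(\mathbb R^d)^m$.

Suppose that $\sum_i\langle c_i,\mu_{t_i}(e)\rangle$ vanishes on this space. Since $\mathcal Z$ is finite-dimensional, there is a $z\in\mathcal Z$ with $\sum_i\langle c_i,\mu_{t_i}(e)\rangle=I_e(z)$ for all $e$. Therefore

$$Q_t=\sum_i1_{\{t<t_i\}}\operatorname{sym}\big(J_t^\dagger c_i\,\ell_t^\dagger\big)\qquad\text{for almost every }t,$$

where $\operatorname{sym}$ denotes the symmetric part. The left-hand side is continuous, so the jump of the right-hand side at each $t_i$ is zero. As $\ell_{t_i}\ne0$ and $J_{t_i}$ is invertible, this forces $c_i=0$. The claim follows.

Given $a\in\mathcal A$, choose $e$ with $I_e=0$ and $\mu_{t_i}(a+e)=\nu_i$ for all $i$. The determinant of the $m$ vectors $\Pi_j(t_i,\mu_{t_i}(a+re),M_i)$ is a polynomial in $r$ that is non-zero at $r=1$. Hence it is non-zero for all small $r>0$, and $a+re\in\mathcal A_j$ for all small $r>0$. ∎

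**Proof of Theorem 2** By (A2) and (A3), $N>0$ on $\mathcal C\setminus\{0\}$. Together with $B<B_*$, this gives $\Lambda>0$ on $\mathcal C\setminus\{0\}$.

Suppose $\Lambda\notin\mathcal K$. Separating a point from a convex set in finite dimensions, we find $z\ne0$ with $I(z)\ge\Lambda(z)$ for all $I\in\mathcal K$. Since $\mathcal K$ is a cone, $I(z)\ge0\ge\Lambda(z)$ for all such $I$. By (13), $z\in\mathcal C$, a contradiction. Hence $\mathcal A\ne\varnothing$. With Lemma 12(i), this proves the first assertion in every dimension.

Now let $d\ge2$ and take $a$ from Lemma 15. Let $A_0$ be the square of an elliptic coefficient with $A_0(X^0)=a$, and choose $\eta>0$ with $A_0\succeq2\eta1_{d\times d}$. Its level 0 agrees with that of SGD.

Suppose $A_{j-1}$ matches SGD at all levels below $j$ and satisfies $A_{j-1}(X^0)=a$. By Lemma 11, the discrepancy at level $j$ lies in $\mathcal V_j$. By Lemmas 12(ii), 13(ii) and 15, there is a perturbation $\Delta_j$ of order $j$ with

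$$\|\Delta_j\|_{C^{j-1}}\le2^{-j}\eta\tag{16}$$

such that $A_j=A_{j-1}+\Delta_j$ matches all levels up to $j$. Also $A_j(X^0)=a$ and $A_j\succeq\eta1_{d\times d}$, so the induction continues.

By (16), the series $A=A_0+\sum_j\Delta_j$ converges in $C^k_b$ for every $k$, and $A\succeq\eta1_{d\times d}$. Thus $\sigma=\sqrt A$ is an elliptic coefficient. For each $j$, the tail $A-A_j$ is a perturbation of order $j+1$. By Lemma 13(ii), $\sigma$ matches SGD at every level, and (12) completes the proof. ∎

**Proof of Theorem 5(ii)** Let $I_a^{(i)}$ and $\Lambda^{(i)}$ be defined by the integrals in (4) over $[T_{i-1},T_i]$. Redefine $\mathcal A$ by the $m$ constraints $I^{(i)}_a=\Lambda^{(i)}$. Any $a\in\mathcal A$ matches level 0 at every $T_i$.

If $\mathcal A$ were empty, separation would give a non-zero $(z_1,\dots,z_m)\in\mathcal Z^m$ such that $z_i$ has $Q\succeq0$ on $[T_{i-1},T_i]$ and $\sum_i\Lambda^{(i)}(z_i)\le0$. The hypotheses exclude this, as in the previous proof.

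Keep the same path $\ell_t$ for all horizons. For the horizon $T_i$, carry out the proofs of Lemmas 14 and 15 with times in $(T_{i-1},T_i)$. Assumption (A3) holds on this interval, and the densities of all constraint functionals are continuous in its interior, so both proofs apply. Baire's theorem gives one $a\in\mathcal A$ such that, for all $i$ and $j$, profiles supported in $(T_{i-1},T_i)$ can change level $j$ at horizon $T_i$ arbitrarily.

At step $j$, correct the horizons $T_1,\dots,T_m$ in this order. By Lemma 13(ii), the $i$-th correction preserves level $j$ at the earlier horizons and the lower levels at all horizons. Choose the corrections so that their sum satisfies (16), and conclude as before. ∎

**Proof of Theorem 6** By Lemma 10 and continuity, the function $u_1^g(\cdot,y_0)$ of the given coefficient agrees with that of SGD on $[\delta,T]$. Suppose this holds for $u^g_1,\dots,u_{n-1}^g$, where $n\ge2$. Let $f$ be the function $u^g_n(\cdot,y_0)$ of SGD minus that of the current coefficient. Let $\omega$ be smooth, equal to 0 on $[0,\delta/2]$ and equal to 1 on $[\delta,T]$. Consider the equation

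$$\int_0^sk(s,t)\varphi(t)\,dt=\omega(s)f(s),\qquad k(s,t)=\big\langle\nabla^2(g\circ\Phi_{s-t})(X^0_t),\nabla^2g(X^0_t)\big\rangle.$$

Since $k(s,s)>0$, differentiation turns it into a linear Volterra equation of the second kind with smooth data. Its unique solution $\varphi$ is smooth and vanishes on $[0,\delta/2]$.

Put $j=2n-2$. By ellipticity, $\langle\ell,\mu_t\rangle>0$ for $t>0$, so

$$M_t=\frac{2\varphi(t)}{(j-1)!!\,\langle\ell,\mu_t\rangle^{j/2}}\nabla^2g(X^0_t),\qquad M_0=0,$$

is a smooth profile. By Lemma 13(i), a perturbation of order $j$ with this profile matches $u_n^g(\cdot,y_0)$ on $[\delta,T]$ and preserves the earlier terms. Choose these perturbations to satisfy (16), and sum them as in the proof of Theorem 2. The resulting coefficient matches every $u^g_n(\cdot,y_0)$ on $[\delta,T]$. The claim follows from the uniform remainder in Lemma 10. ∎

## 5 Appendix: results from stochastic analysis

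We use the following standard facts about an SDE whose coefficients are smooth with bounded derivatives of all positive orders (Kunita, 2004, Section 3; Li et al., 2019). The solution is smooth in its starting point. Its derivatives solve the differentiated equations and have bounded moments of all orders on $[0,T]$. For $g\in G^\infty$, the expectation of $g$ may be differentiated under the expectation sign, belongs to $G^\infty$ and solves the Kolmogorov backward equation. For (2), all bounds are uniform in $h\le1$.

**Lemma 16** *Let $\sigma,\tilde\sigma$ be elliptic coefficients that agree on $X^0([0,T])$, and let $0\le t\le s\le T$. Let $(Y_r)_{r\le s}$ solve (2) with coefficient $\tilde\sigma$ on $[0,t]$ and $\sigma$ on $[t,s]$. Let $Y',Y''$ be the derivatives of $Y_s$ with respect to the state at time $t$, and let $\xi$ solve (15). Then*

$$\frac{Y_r-X^0_r}{\sqrt h}-\xi_r,\qquad Y'-\nabla\Phi_{s-t}(X^0_t),\qquad Y''-\nabla^2\Phi_{s-t}(X^0_t)$$

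*are $\mathcal O(\sqrt h)$ in $L^q$ for every $q<\infty$, uniformly in $r,t,s$.*

**Proof** The Burkholder and Gronwall inequalities give $Y_r-X_r^0=\mathcal O(\sqrt h)$ in every $L^q$. Expand the drift to first order around $X^0_r$, and use that both coefficients are Lipschitz and equal $\sigma(X^0_r)$ at that point. The first difference, call it $\rho_r$, then satisfies

$$d\rho_r=-\nabla^2\mathcal R(X^0_r)\rho_r\,dr+\beta_r\,dr+\beta'_r\,dW_r,\qquad\rho_0=0,$$

where $\beta_r$ and $\beta_r'$ are $\mathcal O(\sqrt h)$ in every $L^q$. The same two inequalities bound $\rho$.

Subtracting the first variational equation of $\Phi$ from that of $Y$ gives an equation of the same form on $[t,s]$, with initial value zero. This bounds the second difference. Given that bound, the same argument applies to the second variational equations. ∎
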